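\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A Short Proof of the Three-Phase Transition\\ for Products of Truncated Unitary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Gaussian, critical and GUE limits stated by Gu and Liu for the singular values of a product of $M$ truncated Haar unitary matrices of width $n$. It rests on the fact that the gamma factors in the correlation kernel combine into a rational function whose zeros lie to the right of its poles. The Gaussian limit, and the critical limits as $n\to\infty$, follow by dominated convergence in a sum of residues. The GUE limits follow from one partial fraction identity, which supplies explicit contours. Some of the original statements need correction. In particular, the Airy limit requires a soft-edge condition, which we show to be necessary and sufficient. The sine limit is proved under the original hypotheses for fixed $M$, and under a uniform version of them, away from the edges, for growing $M$.
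\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

A product of $M$ independent random matrices of size $n$ has two classical limits. If $M\to\infty$ first, one is in the setting of Furstenberg and Kesten \cite{FK60}, and for complex Ginibre factors the logarithms of the singular values become independent Gaussians \cite{ABK14}. If $n\to\infty$ first, the sine and Airy kernels appear \cite{LWZ16}. Akemann, Burda and Kieburg \cite{ABK19,ABK20} and Liu, Wang and Wang \cite{LWW23} found that the joint limit is decided by the depth-to-width ratio (DWR) $M/n$.
\begin{itemize}
\item {\bf High DWR:} each singular value fluctuates alone, with a Gaussian law.
\item {\bf Moderate DWR:} one-parameter critical kernels describe the bulk and the edge.
\item {\bf Low DWR:} the local statistics are those of the GUE.
\end{itemize}
The same picture has since been found in other models.
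\begin{itemize}
\item[(i)] Ahn obtained the critical edge statistics for Jacobi product processes \cite{Ahn22} and for a broad class of right unitarily invariant factors \cite{Ahn23}.
\item[(ii)] Gu \cite{Gu25} studied the edge for rectangular Ginibre factors, and Wang and Wolfs \cite{WW26} established the transition for the DMPK ensemble.
\item[(iii)] Gu and Liu \cite{GL25} treated all three phases for truncated unitary factors. Their argument, modelled on \cite{LWW23,LWZ16}, is a separate steepest descent analysis for each limit.
\end{itemize}
Our purpose is to prove the theorems of \cite{GL25} more simply. The model is the following.
\begin{itemize}
\item {\bf Truncated product model:} take integers $v_0=0$, $v_j\ge0$ and $m_j\ge n+\max(v_{j-1},v_j)$, and independent Haar matrices $U_j\in U(m_j)$, $1\le j\le M$. Let $T_j$ be the $(n+v_j)\times(n+v_{j-1})$ corner of $U_j$, and put $Y_M=T_M\cdots T_1$.
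\end{itemize}
We quote one result from random matrix theory \cite{KKS16,CKW15}, which is also the starting point of \cite{GL25}. Assume, as we do throughout, that
\begin{equation}\label{L}
L:=\sum_{j=1}^M(m_j-n-v_j)\ge n,
\end{equation}
and set $m_0=0$. Then the eigenvalues of $\log(Y_M^*Y_M)$ are a determinantal process on $(-\infty,0)$ with kernel
\begin{equation}\label{K}
K_n(x,y)=\int_{\mathcal C}\frac{ds}{2\pi i}\oint_\Sigma\frac{dt}{2\pi i}\,\frac{e^{xt-ys}}{s-t}\frac{W(s)}{W(t)},
\qquad W(z)=\prod_{j=0}^M\frac{\Gamma(z+n+v_j)}{\Gamma(z+m_j)}.
\end{equation}
The contours are disjoint and positively oriented, $\Sigma$ surrounds $[1-n,0]$, and $\mathcal C$ is a loop from $-\infty$ around $(-\infty,-n]$.

\medskip
\noindent\textbf{Notations:}
\begin{itemize}
\item $\psi=\Gamma'/\Gamma$, $\gamma_0$ is Euler's constant, and $[x]$ is the integer part of $x$.
\item Limits are taken along an arbitrary sequence of models.
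\item $C$ and $\kappa$ are positive constants that may change from line to line but not along the sequence, and $a\asymp b$ means $\kappa b\le a\le Cb$.
\end{itemize}

\subsection{Main results}

The modified DWR of \cite{GL25} is
\[
\Delta_{M,n}=\sum_{j=0}^M\frac1{n+v_j}-\sum_{j=1}^M\frac1{m_j}.
\]
In the three theorems below, convergence is locally uniform in $(\xi,\eta)\in\mathbb R^2$. They are numbered as in \cite{GL25}, and Remark \ref{rem} lists the differences from the statements printed there.

\begin{theorem}[Normality]\label{T1}
Assume $\Delta_{M,n}\to\infty$. For $k\in\{1,\dots,n\}$, which may vary along the sequence, put
\begin{align*}
\rho^2&=\sum_{j=0}^M\psi'(n+v_j+1-k)-\sum_{j=1}^M\psi'(m_j+1-k),\qquad \rho>0,\\
g(\xi)&=\sum_{j=0}^M\psi(n+v_j+1-k)-\sum_{j=1}^M\psi(m_j+1-k)-\psi(k)+\rho\xi .
\end{align*}
Then
\[
\rho\, e^{(k-1)(\xi-\eta)\rho}K_n(g(\xi),g(\eta))\longrightarrow\frac1{\sqrt{2\pi}}e^{-\eta^2/2}.
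\]
The term $-\psi(k)$ may be omitted if $\log k=o(\rho)$, in particular if $k$ is fixed.
\end{theorem}

With $\vartheta(z,\tau)=\sum_{l\in\mathbb Z}e^{\pi il^2\tau+2\pi ilz}$, the critical kernels of \cite{ABK19,LWW23} are
\begin{align*}
K^{\mathtt{(bulk)}}_{\mathtt{crit}}(x,y;\gamma)&=\frac1{\sqrt{8\pi\gamma}}\int_{-1}^1e^{\frac{(\pi r-iy)^2}{2\gamma}}\,\vartheta\Big(\frac{\pi r-ix}{2\pi},\frac{i\gamma}{2\pi}\Big)dr,\\
K^{\mathtt{(edge)}}_{\mathtt{crit}}(x,y;\gamma)&=\int_{1+i\mathbb R}\frac{ds}{2\pi i}\oint\frac{dt}{2\pi i}\,\frac1{s-t}\frac{\Gamma(t)}{\Gamma(s)}\frac{e^{\gamma s^2/2-ys}}{e^{\gamma t^2/2-xt}},
\end{align*}
where $t$ runs over a thin positive loop around $(-\infty,0]$.

\begin{theorem}[Criticality]\label{T2}
Assume $n\to\infty$ and $\Delta_{M,n}\to\gamma\in(0,\infty)$.

\noindent$\mathtt{(i)}$ {\bf(Bulk)} Fix $u\in(0,1)$, and suppose that
$\gamma_n:=\sum_{j=0}^M\frac1{n+v_j-nu}-\sum_{j=1}^M\frac1{m_j-nu}\to\gamma'$. Put
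\[
g(\xi)=\sum_{j=1}^M\log\frac{n+v_j-nu}{m_j-nu}+\log\frac{1-u}u+\gamma_n\Big(nu-[nu]-\frac12\Big)+\xi.
\]
Then $e^{(\xi-\eta)[nu]}K_n(g(\xi),g(\eta))\to K^{\mathtt{(bulk)}}_{\mathtt{crit}}(\xi,\eta;\gamma')$.

\noindent$\mathtt{(ii)}$ {\bf(Edge)} Put
\[
g(\xi)=\sum_{j=0}^M\log(n+v_j)-\sum_{j=1}^M\log m_j-\frac12\Delta_{M,n}+\xi.
\]
Then $K_n(g(\xi),g(\eta))\to K^{\mathtt{(edge)}}_{\mathtt{crit}}(\xi,\eta;\gamma)$.
\end{theorem}

For the edge at low DWR, let $z_0$ be a positive root of
\begin{equation}\label{z0}
\sum_{j=0}^M\Big(\frac1{n+v_j+z}-\frac1{m_j+z}\Big)=0.
\end{equation}
Such a root exists exactly when $L>n$. Define
\[
\lambda_M=\prod_{j=0}^M\frac{n+v_j+z_0}{m_j+z_0},\qquad
\rho_{M,n}^{-3}=\frac12\sum_{j=0}^M\Big(\frac1{(m_j+z_0)^2}-\frac1{(n+v_j+z_0)^2}\Big).
\]
The Airy kernel is
\begin{equation}\label{Ai}
K_{\mathtt{Ai}}(x,y)=\int_0^\infty\mathrm{Ai}(x+r)\mathrm{Ai}(y+r)\,dr
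=\int_{1+i\mathbb R}\frac{ds}{2\pi i}\int\frac{dt}{2\pi i}\,\frac1{s-t}\frac{e^{s^3/3-ys}}{e^{t^3/3-xt}},
\end{equation}
where $t$ runs upwards along the two rays $\arg t=\pm3\pi/4$.

\begin{theorem}[GUE statistics]\label{T3}
Assume $\Delta_{M,n}\to0$.

\noindent$\mathtt{(i)}$ {\bf(Edge)} Let $L>n$ and $g(\xi)=\log\lambda_M+\xi/\rho_{M,n}$. Then
\begin{equation}\label{airy}
\rho_{M,n}^{-1}\,e^{-(\xi-\eta)z_0/\rho_{M,n}}K_n(g(\xi),g(\eta))\longrightarrow K_{\mathtt{Ai}}(\xi,\eta)
\end{equation}
if and only if $z_0/\rho_{M,n}\to\infty$. This condition holds whenever $z_0=o(n^2)$.

\noindent$\mathtt{(ii)}$ {\bf(Bulk)} Fix $a>0$. For $M>a$ and $\theta\in(0,\frac\pi{M+1})$ put
\begin{gather*}
w_\theta=\frac{\sin((M+1)\theta)e^{i\theta}}{(a+1)\sin(M\theta)-a\sin((M+1)\theta)e^{i\theta}},\qquad \rho_{M,n}(\theta)=\frac n\pi\Im w_\theta,\\
g(\xi)=\log\frac{a^M\sin^{M+1}((M+1)\theta)}{(a+1)^{M+1}\sin^M(M\theta)\sin\theta}+\frac\xi{\rho_{M,n}(\theta)}.
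\end{gather*}
Suppose that $M$ and $\theta$ are fixed, $m_j/n\to1+1/a$ and $v_j/n\to0$ for $1\le j\le M$; or, more generally, that
\begin{equation}\label{hyp}
\sum_{j=1}^M\Big(\frac{v_j}n+\Big|\frac{m_j}n-1-\frac1a\Big|\Big)\to0,\qquad M\theta\ge\kappa,\qquad |w_\theta|\ge\kappa .
\end{equation}
Then
\[
\frac{e^{-\pi(\xi-\eta)(\Re w_\theta-1)/\Im w_\theta}}{\rho_{M,n}(\theta)}K_n(g(\xi),g(\eta))\longrightarrow\frac{\sin\pi(\xi-\eta)}{\pi(\xi-\eta)}.
\]
\end{theorem}

\begin{remark}\label{rem}
The statements differ from those of \cite{GL25} as follows.
\begin{itemize}
\item In Theorem \ref{T1} the term $-\psi(k)$ is new. The theorem shows that without it the Gaussian is displaced when $(\log k)/\rho$ has a finite positive limit.
\item In Theorem \ref{T2} we state the hypothesis $n\to\infty$, which \cite{GL25} uses in its proof. The kernel $K_n$ has rank $n$, and the limits have infinite rank.
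\item In Theorem \ref{T3} $\mathtt{(i)}$ we correct the sign of $\rho_{M,n}^{-3}$. Moreover \cite{GL25} asserts \eqref{airy} without any condition on $z_0$, and this is false. For $M=1$, $v_1=0$ and $m_1=2n+1$ one finds
\[
z_0=n(2n+1),\qquad \lambda_M=1-(2n+1)^{-2},\qquad \rho_{M,n}\sim2^{4/3}n^2 .
\]
Thus $g(1)>0$ for large $n$, and there is no spectrum near $g(1)$.
\item In Theorem \ref{T3} $\mathtt{(ii)}$ we restore a factor $a+1$ in $\rho_{M,n}(\theta)$, and we give the prefactor and conjugation that belong to the logarithmic kernel \eqref{K}. For fixed $M$ the hypotheses are those of \cite{GL25}. For growing $M$ that paper specifies no uniformity in $j$ or $\theta$, and \eqref{hyp} is our reading. For other parameters we have Theorem \ref{T4}, which is centred at the exact saddle point.
\end{itemize}
\end{remark}

The proofs use neither Stirling's formula nor a splitting of the integrals into local and global parts. Theorems \ref{T1} and \ref{T2} come from one residue sum, which is dominated because its coefficients are log-concave. Theorem \ref{T3} comes from the identity \eqref{key}. This identity makes the phase monotone along curves that depend only on the saddle point. At the edge the curve is always that of Szeg\H o \cite{Sz24}.

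Several ingredients are borrowed. With $W$ written as a rational function, \eqref{K} has the form of the generalized Wishart kernel of Borodin and P\'ech\'e \cite{BP08}; see \cite{BGS20,BS25} for the links to Schur processes and last-passage percolation. Residue sums are used for Ginibre products in \cite{ABK19,ABK20}, and the final passage to the theta function follows \cite{LWW23}. Identity \eqref{key} is a quantitative form of the familiar fact that such phases have at most one pair of non-real critical points; compare the choice of contours in \cite{Pe14,HHN16}. Obtaining the sine kernel from two crossing contours is standard \cite{OR03,LWZ16}. The parametrization $w_\theta$ is from \cite{GL25}, following \cite{Ne14}.

Section \ref{S2} proves Theorems \ref{T1}, \ref{T2} and \ref{T3} $\mathtt{(i)}$. Section \ref{S3} treats the sine kernel.

\section{Proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3} $\mathtt{(i)}$}\label{S2}

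Let $A=\{0,\dots,n-1\}$. Let $B$ be the multiset of $L$ integers that contains $n+v_j,\dots,m_j-1$ for each $j\ge1$. The indices $\alpha$, $\beta$ and $c$ run over $A$, $B$ and $A\cup B$ respectively. Since $\Gamma(z+1)=z\Gamma(z)$,
\begin{equation}\label{W}
W(z)=\frac{\prod_\alpha(z+\alpha)}{\prod_\beta(z+\beta)},\qquad 0\le\alpha<n\le\beta,\qquad
\Delta_{M,n}=\frac1n+\sum_\beta\frac1{\beta(\beta+1)}.
\end{equation}
Taking residues in $t$ gives
\begin{equation}\label{res}
K_n(x,y)=\sum_\alpha\frac{e^{-\alpha x}}{W'(-\alpha)}\int_{\mathcal C}\frac{W(s)}{s+\alpha}e^{-ys}\frac{ds}{2\pi i}.
\end{equation}
The only poles of these integrands are the points $-\beta$. If $L>n$, then $W(s)/(s+\alpha)=O(|s|^{-2})$, so $\mathcal C$ may be replaced by any upward vertical line in $\Re s>-n$. The resulting formula vanishes for $y\ge0$, where there is no spectrum, and we use it to define $K_n$ on all of $\mathbb R^2$.

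On vertical lines we need only Bernoulli's inequality: for real $\omega$ and $b,r>0$,
\begin{equation}\label{Bern}
1+\frac{\omega^2}{r^2}\le\Big(1+\frac{\omega^2}{b^2}\Big)^{b^2/r^2}\quad\text{if }r\le b,\quad\text{and the reverse holds if }r\ge b.
\end{equation}
Every limit below remains valid when $\xi,\eta$ are replaced by convergent sequences. This gives the local uniformity.

\subsection{Proof of Theorem \ref{T1}}

We centre \eqref{res} at one zero $-p$ of $W$, with $p\in A$. Put $E(w)=(1+w)e^{-w}$ and
\begin{gather*}
\mu=\sum_{\alpha\ne p}\frac1{\alpha-p}-\sum_\beta\frac1{\beta-p},\qquad \sigma^2=\sum_\beta\frac1{(\beta-p)^2},\\
G(w)=\frac{W(w-p)}{W'(-p)}e^{-\mu w}=w\prod_{\alpha\ne p}E\Big(\frac w{\alpha-p}\Big)\Big/\prod_\beta E\Big(\frac w{\beta-p}\Big).
\end{gather*}
With $l=p-\alpha$, formula \eqref{res} becomes
\begin{equation}\label{sum}
e^{p(x-y)}K_n(\mu+x,\mu+y)=\sum_{l=p+1-n}^{p}\frac{e^{lx}}{G'(l)}\int_{i\mathbb R}\frac{G(w)}{w-l}e^{-yw}\frac{dw}{2\pi i}.
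\end{equation}
The vertical line is allowed in Theorems \ref{T1} and \ref{T2}, since there $L\ge n^2\sum_\beta\beta^{-2}>n$ eventually. The next lemma, proved at the end of this subsection, provides the domination for both theorems.

\begin{lemma}\label{dom}
{\rm(a)} If $l$ and $m\neq0$ are indices in \eqref{sum} with $l/m\ge1$, then $|G'(l)|\ge|G'(m)|^{l/m}$.

\noindent{\rm(b)} If $\sum_\beta\beta^{-2}\ge\kappa$ and $(n-p)\sigma\to\infty$, then eventually, for all real $\omega$ and all indices $l$,
\[
\Big|\frac{G(i\omega)}{i\omega-l}\Big|\le\frac C{1+\sigma^2\omega^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $p=k-1$. Then $g(\xi)=\mu+\rho\xi$ and $\rho^2=\sigma^2+\psi'(n-p)$. Also $\sigma^2\ge\sum_\beta\beta^{-2}\ge\Delta_{M,n}-1$. Hence $\rho\sim\sigma\to\infty$, and Lemma \ref{dom} applies. Put $x=\rho\xi$, $y=\rho\eta$ in \eqref{sum} and multiply by $\rho$.

Since $\log E(w)=-w^2/2+O(|w|^3)$, we have $G(w)/w\to e^{-\omega^2/2}$ for $w=i\omega/\rho$. By dominated convergence, the term $l=0$ tends to
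\[
\frac1{2\pi}\int_{\mathbb R} e^{-\omega^2/2-i\eta\omega}d\omega=\frac1{\sqrt{2\pi}}e^{-\eta^2/2}.
\]
For the other terms, let $H_m=\sum_{j=1}^m1/j$. Whenever the index $1$ or $-1$ occurs, \eqref{W} gives
\[
\frac1{|G'(1)|}=\frac{p\,e^{H_{n-1-p}}}{(n-p)e^{H_p}}\prod_\beta E\Big(\frac1{\beta-p}\Big),\qquad
\frac1{|G'(-1)|}=\frac{(n-1-p)e^{H_p}}{(p+1)e^{H_{n-1-p}}}\prod_\beta E\Big(\frac{-1}{\beta-p}\Big).
\]
Both are at most $e^{1-\sigma^2/4}$, because $m+1\le e^{H_m}\le e(m+1)$ and $0\le E(r)\le e^{-r^2/4}$ on $[-1,1]$. By Lemma \ref{dom}, the terms $l\ne0$ contribute at most $C\sum_{l\ge1}e^{l(1+\rho|\xi|-\sigma^2/4)}\to0$.

Finally, omitting $-\psi(k)$ shifts $\xi$ and $\eta$ by $\psi(k)/\rho$, which tends to $0$ if $\log k=o(\rho)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dom}]
(a) Up to a constant factor, $1/|G'(l)|$ equals $e^{\mu l}\binom{n-1}{p-l}\prod_\beta(\beta-p+l)$. This is log-concave in $l$, and $G'(0)=1$.

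(b) It suffices to take $l=0$. We have
\[
\Big|\frac{G(i\omega)}\omega\Big|^2=\frac1\Pi\prod_{\alpha\ne p}\Big(1+\frac{\omega^2}{(\alpha-p)^2}\Big),\qquad \Pi=\prod_\beta\Big(1+\frac{\omega^2}{(\beta-p)^2}\Big).
\]
Fix an integer $R\ge4/\kappa$. By \eqref{Bern} with $b=n$, the factors with $|\alpha-p|>R$ have product at most
\[
(1+\omega^2/n^2)^{2n^2/R}\le\prod_\beta(1+\omega^2/\beta^2)^{1/2}\le\Pi^{1/2}.
\]
The remaining factors have product at most $(1+\omega^2)^{2R}\le C(1+\sigma^2\omega^2)^{2R}$. Now use \eqref{Bern} with $b^2=(4R+4)/\sigma^2$, which is eventually below $(n-p)^2$. It gives $\Pi^{1/2}\ge(1+\sigma^2\omega^2/(4R+4))^{2R+2}$, and (b) follows.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}[Proof of Theorem \ref{T2}]
We treat both parts together, putting $u=0$, $\gamma_n=\Delta_{M,n}$ and $\gamma'=\gamma$ in part $\mathtt{(ii)}$. Take $p=[nu]$. By \eqref{W}, $\sum_\beta\beta^{-2}\to\gamma$. Since $\beta\ge\beta-p\ge(1-u)\beta$, it follows that $\sigma\asymp1$ and $\sum_\beta(\beta-p)^{-3}=O(1/n)$. Therefore
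\begin{gather*}
\gamma_n=\frac1{n-nu}+\sum_\beta\frac1{(\beta-nu)(\beta+1-nu)}=\sigma^2+o(1),\\
\sum_{j=1}^M\log\frac{m_j-nu}{n+v_j-nu}=\sum_\beta\log\Big(1+\frac1{\beta-nu}\Big)=\sum_\beta\frac1{\beta-p}+\Big(nu-p-\frac12\Big)\sigma^2+o(1).
\end{gather*}
Also $\sum_{\alpha\ne p}(\alpha-p)^{-1}=H_{n-1-p}-H_p$. Hence $g(0)=\mu+o(1)$ in part $\mathtt{(i)}$, and $g(0)=\mu-\gamma_0+o(1)$ in part $\mathtt{(ii)}$. The Weierstrass products for $\sin\pi w$ and $1/\Gamma(w)$ show that, locally uniformly in $\mathbb C$,
\[
G(w)\to G_\infty(w)=e^{\gamma'w^2/2}\times\begin{cases}\pi^{-1}\sin\pi w&\text{in part }\mathtt{(i)},\\ e^{-\gamma_0w}/\Gamma(w)&\text{in part }\mathtt{(ii)}.\end{cases}
\]

By Lemma \ref{dom}(b), the integrals in \eqref{sum} are uniformly bounded and each term converges. Along the zeros $m$ of $G_\infty$ we have $|G_\infty'(m)|^{1/|m|}\to\infty$. So for bounded $x$, Lemma \ref{dom}(a) with a large fixed $|m|$ gives, eventually, $|e^{lx}/G'(l)|\le e^{-|l|}$ for all $|l|\ge|m|$. We may therefore pass to the limit in \eqref{sum} term by term.

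In part $\mathtt{(ii)}$, where $x\to\xi-\gamma_0$ and $y\to\eta-\gamma_0$, the limit is
\[
\sum_{l\le0}\operatorname*{Res}_{t=l}\big(\Gamma(t)e^{\xi t-\gamma t^2/2}\big)\int_{i\mathbb R}\frac{e^{\gamma w^2/2-\eta w}}{\Gamma(w)(w-l)}\frac{dw}{2\pi i}.
\]
The integrands are entire. Moving the line to $1+i\mathbb R$ gives $K^{\mathtt{(edge)}}_{\mathtt{crit}}(\xi,\eta;\gamma)$.

In part $\mathtt{(i)}$ the limit is
\[
\sum_{l\in\mathbb Z}e^{\xi l-\gamma'l^2/2}\int_{i\mathbb R}\frac{\sin\pi(w-l)}{\pi(w-l)}e^{\gamma'w^2/2-\eta w}\frac{dw}{2\pi i}.
\]
Write the sine quotient as $\frac12\int_{-1}^1e^{i\pi r(l-w)}dr$. The $w$-integral is then $(2\pi\gamma')^{-1/2}e^{(\pi r-i\eta)^2/(2\gamma')}$, and the sum over $l$ is $\vartheta(\frac{\pi r-i\xi}{2\pi},\frac{i\gamma'}{2\pi})$. This gives $K^{\mathtt{(bulk)}}_{\mathtt{crit}}(\xi,\eta;\gamma')$.
\end{proof}

\subsection{Proof of Theorem \ref{T3} $\mathtt{(i)}$}

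Let $F=\log W$ on $\mathbb C\setminus(-\infty,0]$, so that $F'(z)=\sum_\alpha(z+\alpha)^{-1}-\sum_\beta(z+\beta)^{-1}$. Both GUE limits rest on the following identity.

\begin{lemma}\label{fact}
Suppose that $z_*>0$ and $F''(z_*)=0$, or that $\Im z_*>0$ and $F'(z_*)$ is real. Put $x_*=F'(z_*)$ and $f(z)=F(z)-F(z_*)-x_*(z-z_*)$. Then
\begin{equation}\label{key}
f'(z)=\frac{(z-z_*)(z-\bar z_*)}{z+n}\sum_c\frac{q_c}{z+c},\qquad q_c=\frac{|n-c|}{|z_*+c|^2},\qquad \sum_cq_c=-x_*.
\end{equation}
\end{lemma}

\begin{proof}
The rational function $(z+n)f'(z)/((z-z_*)(z-\bar z_*))$ is regular at $z_*$ and $\bar z_*$, and equals $-x_*/z+O(z^{-2})$ at infinity. Each $c$ contributes the residue $q_c$ at the simple pole $-c$, because $\alpha<n\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} $\mathtt{(i)}$]
\emph{Step 1: the exact critical point.} We have $F(z+1)-F(z)=\sum_{j=0}^M\log\frac{n+v_j+z}{m_j+z}$. Hence the integrals of $F'$, $F''$ and $F'''$ over $[z_0,z_0+1]$ are $\log\lambda_M$, $0$ and $2\rho_{M,n}^{-3}$. In particular $F''(z_*)=0$ for some $z_*$ in this interval, and
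\[
z_*^{-2}\le\sum_\alpha(z_*+\alpha)^{-2}=\sum_\beta(z_*+\beta)^{-2}\le2\Delta_{M,n}\to0.
\]
Put $D=z_*+n$. Using \eqref{key}, define $\rho>0$ and $N$ by
\begin{equation}\label{rho}
\rho^{-3}=\frac12F'''(z_*)=\frac1D\sum_c\frac{q_c}{z_*+c},\qquad N=\frac{z_*}\rho .
\end{equation}
Then $\rho\to\infty$, since $\frac12F'''(z_*)\le\sum_\alpha(z_*+\alpha)^{-3}\to0$. As the $q_c$ are nonnegative, \eqref{key} gives
\begin{equation}\label{loc}
f'(z_*+w)=\rho^{-3}w^2\big(1+O(|w|/z_*)\big),\qquad |w|\le z_*/2.
\end{equation}
By Cauchy's estimate, $F'''\sim2\rho^{-3}$ on $[z_0,z_0+1]$. Thus $\rho_{M,n}\sim\rho$ and $\log\lambda_M=x_*+O(\rho^{-3})$. It therefore suffices to show that $N\to\infty$ if and only if $K_{\mathtt{Ai}}$ is the locally uniform limit of
\begin{equation}\label{kn}
k_n(\xi,\eta):=\frac{e^{-(\xi-\eta)N}}\rho K_n\Big(x_*+\frac\xi\rho,x_*+\frac\eta\rho\Big)
=\int\frac{d\hat s}{2\pi i}\oint\frac{d\hat t}{2\pi i}\,\frac1{\hat s-\hat t}\frac{e^{f(s)-\eta\hat s}}{e^{f(t)-\xi\hat t}},
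\end{equation}
where $s=z_*+\rho\hat s$ and $t=z_*+\rho\hat t$. Keeping only the terms $\alpha\le\frac12\min(z_*,n)$ in \eqref{rho}, we also get
\begin{equation}\label{N}
N^3\ge\kappa\min(z_*,n^2/z_*).
\end{equation}
So $z_0=o(n^2)$ implies $N\to\infty$.

\emph{Step 2: the contours.} For $s$ we take a vertical line $\Re s=s_0> z_*$. Inequality \eqref{Bern} with $b=s_0+n$ gives, for every $s_0>0$,
\begin{equation}\label{vert}
|W(s_0+i\omega)/W(s_0)|^2\le(1+\omega^2/b^2)^{-b^2F''(s_0)}.
\end{equation}
For $t$ we take $\Sigma=-n+D\mathcal S$, where
\[
\mathcal S=\{\zeta:|\zeta e^{1-\zeta}|=1,\ |\zeta|\le1\}
\]
is the Szeg\H o curve. It is a fixed Jordan curve around $[0,1)$, smooth except at $1$, which it leaves in the directions $e^{\pm3\pi i/4}$. So $\Sigma$ encloses all zeros of $W$ and lies in $\Re t\le z_*$.

Follow the upper half of $\Sigma$ from $z_*$, and write $w=t-z_*$. The form $w\,dt/(t+n)=-D\,d\log(\zeta e^{1-\zeta})$ is purely imaginary and does not vanish for $w\ne0$. The initial direction shows that it is a positive multiple of $-i$. Moreover
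\[
\Im\frac w{t+c}=\frac{(z_*+c)\Im w}{|t+c|^2},\qquad |t+c|\le(z_*+c)\Big(1+\frac{|w|}{z_*}\Big),\qquad |t+n|\le D.
\]
Hence \eqref{key} and \eqref{rho} give
\[
\frac{d\,\Re f}{|dt|}=\frac{|w|}{|t+n|}\sum_cq_c\,\Im\frac w{t+c}\ge\frac{|w|\,\Im w}{\rho^3(1+|w|/z_*)^2}\ge0.
\]
For an absolute $\epsilon\in(0,1)$ we have $\Im w\ge|w|/2$ on the initial arc $|w|\le2\epsilon D$, while $|w|\le2D$ on all of $\Sigma$. On the way to a given $t$, integrate only until the distance from $z_*$ reaches $\epsilon|t-z_*|$. Together with conjugation symmetry this yields
\begin{equation}\label{sz}
\Re f(t)\ge\frac{\kappa|\hat t|^3}{(1+|\hat t|/N)^2},\qquad t\in\Sigma.
\end{equation}

\emph{Step 3: sufficiency.} Let $N\to\infty$. By \eqref{loc}, $f(z_*+\rho\tau)\to\tau^3/3$ locally uniformly in $\mathbb C$. Choose $s_0=z_*+\rho$, so that $|\hat s-\hat t|\ge1$ and $\rho^2F''(s_0)\to2$. Eventually $F''(s_0)\ge\rho^{-2}$ and $b\ge2\rho$. Then \eqref{vert}, \eqref{Bern} and \eqref{sz} give, for bounded $\xi,\eta$ and large $N$,
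\[
|e^{f(s)-\eta\hat s}|\le C\big(1+(\Im\hat s)^2/4\big)^{-2},\qquad |e^{\xi\hat t-f(t)}|\le Ce^{-|\hat t|}.
\]
Parametrize each half of the $\hat t$-contour $(D/\rho)(\mathcal S-1)$ by arc length from $0$, which is comparable to $|\hat t|$. The two halves converge, with their tangents, to the rays $\arg\hat t=\pm3\pi/4$. By dominated convergence, \eqref{kn} tends to \eqref{Ai}.

\emph{Step 4: necessity.} Let $N$ be bounded along a subsequence. Then $z_*\ge\kappa n^2$ by \eqref{N}, so $D/\rho$ is bounded, and so is the $\hat t$-contour. Let $s_0\downarrow z_*$. This is allowed because $\mathcal S-1$ lies in a cone $\Re\zeta\le-\kappa|\zeta|$, whence $|\hat s-\hat t|\ge\kappa|\hat s\hat t|^{1/2}$. Now $\Re f(s)\le0\le\Re f(t)$ by \eqref{vert} and \eqref{sz}.

For $\varphi\in C_c^\infty(\mathbb R)$ the Fourier transform decays rapidly. So $\int k_n(\xi,\eta)\varphi(\eta)d\eta$ is entire in $\xi$ and bounded by $Ce^{C|\xi|}$ on $\mathbb C$. If $k_n\to K_{\mathtt{Ai}}$, Montel's theorem shows that $\int K_{\mathtt{Ai}}(\xi,\eta)\varphi(\eta)d\eta$ has exponential type. This function also decays faster than any exponential as $\xi\to+\infty$. Its Laplace transform is then entire and vanishes at infinity, so the function is zero. As $\varphi$ is arbitrary, this is a contradiction.
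\end{proof}

\section{Bulk statistics in Low DWR}\label{S3}

At a non-real critical point, Lemma \ref{fact} gives an estimate for arbitrary $M$, $n$, $v_j$ and $m_j$ satisfying \eqref{L}.

\begin{theorem}\label{T4}
There is an absolute constant $C$ with the following property. Suppose that $h=\Im z_*>0$, that $x_*=F'(z_*)$ is real, and that
\[
\Lambda:=\frac{h^4}{|z_*+n|}\sum_c\frac{|n-c|}{|z_*+c|^4}\ge C.
\]
Then, for real $x,y$ within distance $\sqrt\Lambda/h$ of $x_*$,
\[
\Big|e^{-(x-y)\Re z_*}K_n(x,y)-\frac{\sin (h(x-y))}{\pi(x-y)}\Big|\le\frac{Ch}{\sqrt\Lambda}.
\]
\end{theorem}

We first deduce Theorem \ref{T3} $\mathtt{(ii)}$, for which we only need to locate $z_*$ and check that $\Lambda\to\infty$.

\subsection{Proof of Theorem \ref{T3} $\mathtt{(ii)}$}

\begin{proof}[Proof of Theorem \ref{T3} $\mathtt{(ii)}$]
Under \eqref{hyp} we have $\Delta_{M,n}\asymp M/n$, so $M/n\to0$. Write $w=w_\theta$ and $R=\sin(M\theta)/\sin((M+1)\theta)$. Then
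\begin{equation}\label{w}
\frac1w+a=(a+1)Re^{-i\theta},\qquad 1-\frac1w=\frac{(a+1)\sin\theta}{\sin((M+1)\theta)}e^{iM\theta}.
\end{equation}
Since $(\sin r)/r$ decreases on $(0,\pi)$,
\[
R\cos\theta=\frac12+\frac{\sin((M-1)\theta)}{2\sin((M+1)\theta)}\ge\frac M{M+1},\qquad\text{so}\qquad \Re\frac1w\ge\frac{M-a}{M+1}.
\]
With \eqref{hyp} this gives
\[
\Re w>0,\qquad \kappa\le|w|\le1+\frac CM,\qquad R\asymp1,\qquad \Im w=(a+1)R|w|^2\sin\theta\asymp\frac1M .
\]

Put $z_1=n(w-1)$ and $h_1=\Im z_1\asymp n/M\to\infty$. We compare $F'$ with
\[
H(z)=M\log\frac{z+n}{z+n+n/a}-\log\frac z{z+n},\qquad
H'(z)=\frac{(M-a)n\,\big(z-\frac{(a+1)n}{M-a}\big)}{a\,z(z+n)(z+n+n/a)}.
\]
By \eqref{w}, $H(z_1)=g(0)$. On the disc $|z-z_1|\le\frac34h_1$ we have $|z+r|\asymp|z_1+r|$ for all real $r$. In particular $|z+r|\ge\kappa n$ for $r\ge n$. On this disc, therefore,
\begin{itemize}
\item $|H'|\asymp1/h_1$, because $(a+1)n/(M-a)=O(\Im z)$;
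\item $|F''|\le\sum_c|z+c|^{-2}\le C(1/h_1+L/n^2)=O(M/n)$;
\item $F(z+1)-F(z)=\sum_{j=0}^M\log\frac{z+n+v_j}{z+m_j}=H(z)+o(1)$, by \eqref{hyp}.
\end{itemize}
So $F'-H\to0$ uniformly for $|z-z_1|\le h_1/2$. The functions $\tau\mapsto H(z_1+h_1\tau)-g(0)$ form a normal family on $|\tau|<1/2$, and their limits are nonconstant and vanish at $0$. By Hurwitz's theorem, $F'(z_*)=g(0)$ for some $z_*=z_1+o(h_1)$.

Let $b=\min(1,\Re w+1/M)$, so that $b\asymp1$, $b\ge1/M$ and $|w-b|\le C/M$. There are $\asymp n/M$ indices $\alpha$ with $b-\frac1{2M}\le1-\frac\alpha n\le b$. Each satisfies $n-\alpha\asymp n\asymp|z_*+n|$ and $|z_*+\alpha|\le Ch_1$. Hence $\Lambda\ge\kappa n/M\to\infty$. Theorem \ref{T4}, with $x=g(\xi)=x_*+\pi\xi/h_1$ and $y=g(\eta)$, now gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

All constants in this subsection are absolute. Put $D=|z_*+n|$, and use the coordinate
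\[
\zeta=\frac{z+n}D=X+iY=re^{i\phi}.
\]
The point $z_*$ becomes $\zeta_*=X_*+iY_*=e^{i\phi_*}$, with $Y_*=h/D$. The sum in \eqref{key} has negative imaginary part in the upper half-plane. So $\Re f$ is monotone along any curve there on which the remaining factor of $f'(z)\,dz$ is purely imaginary and nonzero. That factor is $D^2d\Psi$, where
\[
\Psi(\zeta)=\frac{\zeta^2}2-2X_*\zeta+\log\zeta,\qquad \Psi'(\zeta)=\frac{(\zeta-\zeta_*)(\zeta-\bar\zeta_*)}\zeta .
\]
One computes
\[
\Re\big(\Psi(\zeta)-\Psi(\zeta_*)\big)=(X-X_*)^2-\chi(r)^2,\qquad \chi(r)=\operatorname{sgn}(r-1)\sqrt{\tfrac12(r^2-1)-\log r}.
\]
The level set of $\Re\Psi$ through $\zeta_*$ thus consists of the two curves
\[
\Gamma_\pm=\{X=X_*\pm\chi(r)\}.
\]
They are symmetric about the real axis and meet only at $\zeta_*$ and $\bar\zeta_*$.

The function $\chi$ increases from $-\infty$, and $\chi(r)\sim r/\sqrt2$ at infinity. Also $\chi(r)\le r-1$, since $\chi^2-(r-1)^2$ has derivative $-(r-1)^2/r$. Hence $X_*+\chi(r)<r$ always, and $X_*+\chi(r)\ge-r$ exactly when $r$ is at least some $r_0<1$. So the upper half of $\Gamma_+$, parametrized by $r$, runs from the negative axis through $\zeta_*$ to $\infty e^{i\pi/4}$. The reflection $\zeta\mapsto-\bar\zeta$ changes the sign of $X_*$ and exchanges the two curves. So the upper half of $\Gamma_-$ runs from the positive axis through $\zeta_*$ to $\infty e^{3\pi i/4}$.

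We call the four arcs that leave $\zeta_*$ in the upper half-plane the \emph{branches}. The next lemma, proved at the end of this subsection, says that they do not degenerate as $\phi_*$ varies. Write $\delta(\zeta)=\min(|\zeta-\zeta_*|,|\zeta-\bar\zeta_*|)$.

\begin{lemma}\label{geo}
{\rm(a)} The part of $\Gamma_+\cup\Gamma_-$ in any disc of radius $R$ has length at most $16R$.

\noindent{\rm(b)} If $\zeta\in\Gamma_\pm$ and $\zeta'\in\Gamma_\mp$, then $|\zeta-\zeta'|\ge\kappa\,\delta(\zeta)$.

\noindent{\rm(c)} If $\zeta=re^{i\phi}$ and $\zeta'$ lie on the same branch and $\delta(\zeta)\le\delta(\zeta')/4$, then $\sin\phi\ge Y_*/5$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Step 1: growth of the phase.} On each branch $\Re\Psi$ is constant and $\Psi'\ne0$ away from $\zeta_*$. So $\Im\Psi=(X-2X_*)Y+\phi$ is strictly monotone there. It starts from $\phi_*-\sin\phi_*\cos\phi_*\in(0,\pi)$. It ends at $\pi$ and $+\infty$ on the branches of $\Gamma_+$, and at $0$ and $-\infty$ on those of $\Gamma_-$. By \eqref{key}, moving away from $\zeta_*$ along $\Gamma_\pm$,
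\[
\pm\frac{d\,\Re f}{|dz|}=|z-z_*|\,|z-\bar z_*|\,\frac{\Im z}{|z+n|}\sum_c\frac{q_c}{|z+c|^2}.
\]
Put $\nu=\nu(z)=\delta(\zeta)/Y_*$, which on a branch equals $|z-z_*|/h$. There $|z-\bar z_*|\ge h(1+\nu)/2$ and $|z+c|\le(1+\nu)|z_*+c|$. So the right-hand side is at least
\[
\frac\Lambda{2h}\cdot\frac\nu{1+\nu}\cdot\frac{\sin\phi}{Y_*}.
\]
Integrate, using Lemma \ref{geo}(c) on the first quarter of the distance. With conjugation symmetry we obtain
\begin{equation}\label{grow}
\pm\Re f(z)\ge\kappa\Lambda\min(\nu,\nu^2),\qquad \zeta\in\Gamma_\pm .
\end{equation}

\emph{Step 2: the main term.} By \eqref{key}, $x_*<0$ and $\Lambda\le h\sum_cq_c=h|x_*|$. Hence $x,y<0$ as soon as $\Lambda>1$. Let $\mathcal C=-n+D\Gamma_-$ be oriented upwards and $\Sigma=-n+D\Gamma_+$ downwards. The region to the left of $\mathcal C$ contains $(-\infty,-n]$, and $e^{-ys}$ decays exponentially in it. So $\mathcal C$ may be used in \eqref{res}.

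The region to the right of $\Sigma$ contains the zeros of $W$, and $e^{xt}$ decays exponentially in it. It contains a point $s\in\mathcal C$ exactly when $s$ lies on the bounded arc from $\bar z_*$ to $z_*$. Evaluate the $t$-integral over $\Sigma$ by residues, including the one at $t=s$, and compare with \eqref{res}. This gives
\begin{equation}\label{split}
K_n(x,y)=\int_{\bar z_*}^{z_*}e^{(x-y)s}\frac{ds}{2\pi i}+\int_{\mathcal C}\frac{ds}{2\pi i}\int_\Sigma\frac{dt}{2\pi i}\,\frac{e^{xt-ys}}{s-t}\frac{W(s)}{W(t)}.
\end{equation}
The first term equals $e^{(x-y)\Re z_*}\sin(h(x-y))/(\pi(x-y))$.

\emph{Step 3: the error.} Put $\tau=\sqrt\Lambda\,\nu$ and $\ell=h/\sqrt\Lambda$. For large $\Lambda$, \eqref{grow} gives $\pm\Re f\ge\kappa\min(\sqrt\Lambda\,\tau,\tau^2)\ge2\tau-C$. Therefore
\[
e^{-(x-y)\Re z_*}\Big|e^{xt-ys}\frac{W(s)}{W(t)}\Big|
=\Big|\frac{e^{f(s)-(y-x_*)(s-z_*)}}{e^{f(t)-(x-x_*)(t-z_*)}}\Big|\le Ce^{-\tau(s)-\tau(t)}.
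\]
By Lemma \ref{geo}(b), $|s-t|\ge\kappa\ell\sqrt{\tau(s)\tau(t)}$. By Lemma \ref{geo}(a), the part of either contour where $\tau\le R$ has length at most $32R\ell$. So the double integral in \eqref{split}, multiplied by $e^{-(x-y)\Re z_*}$, has modulus at most
\[
\frac C\ell\Big(32\ell\int_0^\infty e^{-\tau}\tau^{-1/2}d\tau\Big)^2\le C\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{geo}]
(a) Along a horizontal or vertical line that misses $0$, the derivative of $\Re\Psi$ is a cubic polynomial divided by $|\zeta|^2$. By Rolle's theorem the line meets $\Gamma_+\cup\Gamma_-$ at most four times. So $\int|dX|$ and $\int|dY|$ over the part in the disc are each at most $8R$.

(b) On both curves $|\chi(r)|\le r+1$. Hence $r\ge\kappa$ and $\delta(\zeta)\le r+1\le Cr$. So, for a small absolute $\epsilon$, the product formula for $\Psi'$ gives $|\Psi'/\Psi'(\zeta)-1|\le1/4$ on the disc of radius $2\epsilon\delta(\zeta)$ about $\zeta$. Thus $\Psi$ is injective on this disc, and its image contains the disc of radius $\frac32\epsilon\delta(\zeta)|\Psi'(\zeta)|$ about $\Psi(\zeta)$. If $|\zeta'-\zeta|<\epsilon\delta(\zeta)$, the latter disc contains the vertical segment from $\Psi(\zeta)$ to $\Psi(\zeta')$. Its preimage joins $\zeta$ to $\zeta'$ within $\Gamma_+\cup\Gamma_-$ and avoids $\zeta_*$ and $\bar\zeta_*$. This is impossible.

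(c) By reflection we may assume $X_*\ge0$. There are three cases.

On the bounded branch of $\Gamma_-$ we have $r\le1$ and $X\ge X_*$, so $\delta\le2Y_*$ throughout. Hence $\delta(\zeta)\le Y_*/2$, and $\sin\phi\ge Y\ge Y_*/2$.

On the bounded branch of $\Gamma_+$ we have $r\le1$ and $X\le X_*+r-1\le rX_*$, so $\phi\ge\phi_*$. Also $\delta(\zeta)\le1/2$, so $\phi\le\phi_*+\pi/6\le2\pi/3$. Hence $\sin\phi\ge Y_*/2$.

On the unbounded branches we have $r\ge1$ and $|X|\le X_*+\min(r-1,r/\sqrt2)$. Thus $Y^2\ge r^2-(X_*+r-1)^2\ge Y_*^2$, which settles the case $r\le5$. For $r\ge5$ we get $|\cos\phi|\le\frac15+\frac1{\sqrt2}$, so $\sin\phi\ge\frac15$.
\end{proof}

\end{document}
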